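\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\M}{\mathcal M}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The price of covariate-dependent censoring\\ in regression for Mann-Whitney effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Dobler, Schenk and Schmid (2026) fit a distribution-free regression model for the Mann-Whitney effect, assuming that censoring is independent of the covariates. We determine what is lost if censoring is only conditionally independent, as in Cox regression, with no smoothness assumed in the covariates. We take bounded covariates and a compact parameter set, and study confidence sets that are valid throughout the model. For the logistic link and the untruncated effect, we find the order of their smallest expected diameter at Cox models with continuous covariates, a nonzero covariate effect in group~2, and censoring hazards comparable to the baseline hazard. The order is $n^{-1/2}$ under sufficiently light covariate-independent censoring. It is exactly $1/\log n$ if censoring may depend on the covariates in group~1 only. If it may do so in both groups, the diameter does not tend to zero. This last result holds for every smooth link and every time horizon, given atomless covariates and an interval with smooth positive event densities and censoring hazards bounded away from zero. An explicit example shows that the covariate effect in group~2 is needed for the logarithmic rate.
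\end{abstract}

\section{Introduction}

Two groups of event times are often compared through the Mann-Whitney effect $P(T_1>T_2)$. Dobler, Schenk and Schmid (2026) relate this probability to covariates by the model
\[
P(T_1>T_2\mid Z_1=z,\ Z_2=w)=\mu(\beta_0+\beta_1^\top z+\beta_2^\top w),
\]
which they fit with two-sample jackknife pseudo-observations. Under high-level convergence conditions, their estimator is asymptotically normal at the root-$n$ rate. For the logistic link, the model contains the Cox model with group-covariate interactions, so it offers a similar analysis without proportional hazards.

\medskip\noindent
{\em Motivation.} In one respect, this approach asks for more than Cox regression. The censoring times must be independent of the covariates, whereas the partial likelihood allows them to depend on the covariates in an unspecified way (Andersen and Gill, 1982). Could a better estimator remove the restriction? The question has two versions. An application suggested by Dobler et al.\ is the comparison of a trial arm with a historical or synthetic control arm. There, covariate-independent censoring may be credible in one group and doubtful in the other. In a purely observational study, it may be doubtful in both. The two versions turn out to have different answers.

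\medskip\noindent
{\em Related work.} Pseudo-observations have been adapted to covariate-dependent censoring by modeling the censoring distribution or by stratification (Binder et al., 2014; Overgaard et al., 2019). For win-ratio regression, Huang et al.\ (2026) obtain doubly robust root-$n$ inference when products of nuisance errors are $o_p(n^{-1/2})$. These methods need assumptions on how the nuisance functions vary with the covariates. If even conditional independence is dropped, identification fails and only bounds remain (Peterson, 1976); see Komiyama and Matsuda (2026) for the concordance index.

The closest earlier work is that of Robins and Ritov (1997). They showed that a marginal mean cannot be estimated uniformly consistently if missingness and outcome depend arbitrarily on a continuous covariate. Cand\`es et al.\ (2023) proved an impossibility result for distribution-free predictive bounds under conditionally independent censoring. Both results leave the outcome regression unrestricted. They do not carry over to regression models in general, as the Cox model shows. We borrow from Robins and Ritov the device of randomizing over small covariate cells. The new difficulty is that the regression equation has to hold exactly for every {\em pair} of cells.

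Our upper bounds invert a neighborhood of the empirical distribution, as in Donoho (1988). They use early event times, as do identification arguments for competing risks (Heckman and Honor\'e, 1989). The logarithmic loss is akin to that in Tauberian remainder theory (Korevaar, 2004, Chapter~VII). We know of no earlier lower bounds for Mann-Whitney regression under covariate-dependent censoring.

\medskip\noindent
{\em Objective and structure of this paper.} We determine how small a uniformly valid confidence set for the coefficients can be. Section~\ref{sec:model} introduces the setting, which has bounded covariates. Section~\ref{sec:both} shows that such sets do not shrink at smooth laws with atomless covariates if censoring may depend on the covariates in both groups. Section~\ref{sec:one} treats dependence in one group. It gives matching bounds of order $1/\log n$ at Cox models with continuous covariates that are prognostic in the other group, and with censoring hazards comparable to the baseline hazard. Section~\ref{sec:disc} discusses the results. All proofs are in the appendix.

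\section{Mann-Whitney regression with covariate-dependent censoring}

\subsection{Models and confidence sets}\label{sec:model}

The two groups are independent. Group $j$ consists of $n_j$ i.i.d.\ copies of $(T_j,C_j,Z_j)$, where $0<T_j<\infty$, $0\le C_j\le\infty$ and $Z_j\in\mathcal Z_j=[-1,1]^{p_j}$. We observe $X_j=\min(T_j,C_j)$, $\delta_j=1\{T_j\le C_j\}$ and $Z_j$. Let $n=n_1+n_2$, and let $n_1/n$ converge to a limit in $(0,1)$.

Fix a horizon $\tau\in(0,\infty]$, a strictly increasing and infinitely differentiable function $\mu$, and a compact set $\mathcal B\subset\mathbb R^{1+p_1+p_2}$. A {\em law} $P$ consists of the two distributions and a vector $\beta=\beta(P)\in\mathcal B$ such that
\begin{equation}\label{eq:model}
P\big(\min(T_1,\tau)>\min(T_2,\tau)\mid Z_1=z,\ Z_2=w\big)=\mu_\beta(z,w):=\mu(\beta_0+\beta_1^\top z+\beta_2^\top w)
\end{equation}
for $P$-almost all $(z,w)$. We consider three classes $\M_0\subset\M_1\subset\M_2$ of laws:
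\begin{itemize}
\item[$\M_0$:] $C_j$ is independent of $(T_j,Z_j)$ for $j=1,2$, as in Dobler et al.\ (2026);
\item[$\M_1$:] $C_1$ and $T_1$ are independent given $Z_1$, and $C_2$ is independent of $(T_2,Z_2)$;
\item[$\M_2$:] $C_j$ and $T_j$ are independent given $Z_j$ for $j=1,2$.
\end{itemize}
Write $P^{(n)}$ for the distribution of the observed data, and fix $\alpha\in(0,1/2)$. A confidence set $\mathcal C_n$ is {\em honest} on $\M_m$ if $P^{(n)}(\beta(P)\in\mathcal C_n)\ge1-\alpha$ for all $P\in\M_m$. For a law $P^*$ with coefficient $\beta^*$, put
\[
D_n(\M_m,P^*)=\inf\{\E^*\operatorname{diam}(\mathcal C_n):\ \mathcal C_n\text{ is honest on }\M_m\}.
\]
We always take $P^*\in\M_0$. Thus $D_n$ measures the cost of allowing for a dependence that is in fact absent.

We call $\beta$ {\em masked} in $\M_m$ at sample size $n$ if some mixture of distributions $P^{(n)}$, all with $P\in\M_m$ and $\beta(P)=\beta$, is within total variation distance $1/n$ of $P^{*(n)}$. It is {\em completely masked} if this distance can be made arbitrarily small for every $n$. If $\beta$ is masked, a test of $\beta(P)=\beta$ with level $\alpha$ on $\M_m$ has power at most $\alpha+1/n$ at $P^*$. Under $P^*$, an honest set therefore contains both $\beta$ and $\beta^*$ with probability at least $1-2\alpha-1/n$. Hence
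\begin{equation}\label{eq:mask}
D_n(\M_m,P^*)\ge(1-2\alpha-1/n)\,\|\beta-\beta^*\| .
\end{equation}

\subsection{Dependence in both groups}\label{sec:both}

The first result allows any $\mu$ and $\tau$ as above. In particular, it covers the identity link and truncated effects.

\begin{assumption}\label{ass:smooth}
The law $P^*$ belongs to $\M_0$, and
\begin{itemize}
\item[(1.1)] $\beta^*$ is an interior point of $\mathcal B$, and \eqref{eq:model} holds on all of $\mathcal Z_1\times\mathcal Z_2$;
\item[(1.2)] the distributions of $Z_1$ and $Z_2$ have no atoms;
\item[(1.3)] on a nondegenerate compact interval $J_0\subset(0,\tau)$, each $T_j$ has a conditional density $f_j$ that is positive and infinitely differentiable on $J_0\times\mathcal Z_j$;
\item[(1.4)] on $J_0$, each $C_j$ has a positive survival function and a hazard rate bounded away from zero.
\end{itemize}
\end{assumption}

\begin{theorem}\label{thm:both}
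Under Assumption~\ref{ass:smooth}, for every $\eta>0$ there is an $r>0$ such that every $\beta$ with $\|\beta-\beta^*\|\le r$ is completely masked in $\M_2$. In particular,
\[
D_n(\M_2,P^*)\ge(1-2\alpha)\,r\qquad\text{for all }n .
\]
The masking laws have the covariate distributions of $P^*$. Their conditional event and censoring hazards are those of $P^*$ outside $J_0$, and are within a factor $1\pm\eta$ of them on $J_0$.
\end{theorem}

The obstruction is thus unrelated to tail behavior or to extreme censoring weights. Each masking law satisfies the regression model exactly, and its hazards are uniformly close to those of $P^*$.

\subsection{Dependence in one group}\label{sec:one}

If censoring is covariate-independent in group~2, that group can compensate for the lack of assumptions in group~1. We determine the extent of this at Cox models.

\begin{assumption}\label{ass:cox}
We have $\tau=\infty$ and $\mu(x)=1/(1+e^{-x})$. The law $P^*$ belongs to $\M_0$, and
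\begin{itemize}
\item[(2.1)] the conditional hazard rates of $T_1$ and $T_2$ are $a(z)\lambda_0(t)$ and $b(w)\lambda_0(t)$, where
\[
a(z)=\exp(-\beta_0^*-\beta_1^{*\top}z),\qquad b(w)=\exp(\beta_2^{*\top}w),
\]
$\lambda_0>0$, and $\Lambda_0(t)=\int_0^t\lambda_0$ is finite and tends to infinity;
\item[(2.2)] $\beta^*$ is an interior point of $\mathcal B$, and $\beta_2^*\ne0$;
\item[(2.3)] $Z_1$ has no atoms and a nonsingular covariance matrix, and $Z_2$ has a density that is bounded away from zero on some cube $Q$;
\item[(2.4)] the hazard rates of $C_1$ and $C_2$ lie between $\gamma_-\lambda_0$ and $\gamma_+\lambda_0$, where $0<\gamma_-\le\gamma_+<\infty$.
\end{itemize}
\end{assumption}

Here \eqref{eq:model} holds because $b/(a+b)=\mu_{\beta^*}$. Let $a_-$ and $a_+$ be the smallest and largest values taken by $a$ and $b$.

\begin{theorem}\label{thm:cox}
Under Assumption~\ref{ass:cox}, as $n\to\infty$,
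\begin{itemize}
\item[(i)] $D_n(\M_0,P^*)\asymp n^{-1/2}$, provided that $\gamma_+<a_-$;
\item[(ii)] $D_n(\M_1,P^*)\asymp1/\log n$;
\item[(iii)] $D_n(\M_2,P^*)\asymp1$.
\end{itemize}
The upper bounds are attained by confidence sets that do not depend on $P^*$. Moreover, for every $\eta>0$ there is a $c>0$ such that, for large $n$, every $\beta$ with $\beta_2=\beta_2^*$ and $\|\beta-\beta^*\|\le c/\log n$ is masked in $\M_1$ by laws whose conditional hazards are within a factor $1\pm\eta$ of those of $P^*$.
\end{theorem}

The last statement shows that $1/\log n$ is also the optimal order of an interval for $\beta_0$ or for one entry of $\beta_1$. If $p_1=p_2$, the same holds for an entry of $\beta_1+\beta_2$, the contrast that describes treatment-covariate interaction.

The optimal sets are easy to define. Let
\[
d(P,P')=\max_{j=1,2}\ \sup_{I,D,B}\ \big|(P-P')(X_j\in I,\ \delta_j\in D,\ Z_j\in B)\big| ,
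\]
where $I$ is an interval, $D\subset\{0,1\}$, and $B$ is an intersection of at most $2p_j+1$ open or closed half-spaces. These events form a Vapnik-Chervonenkis class. The empirical distribution $\hat P$ therefore satisfies $\E\,d(\hat P,P)\le\varepsilon_n:=\kappa_0/\sqrt{\min(n_1,n_2)}$ for all $P$, with $\kappa_0$ depending only on $p_1,p_2$ (van der Vaart and Wellner, 1996, Theorems~2.6.4 and~2.14.1). By Markov's inequality,
\begin{equation}\label{eq:set}
\mathcal C_n=\{\beta(P):\ P\in\M_m,\ d(\hat P,P)\le\varepsilon_n/\alpha\}
\end{equation}
is honest on $\M_m$ for every $n$.

\begin{remark}
The idea behind (ii) is as follows. On the time scale $\Lambda_0$, comparing $T_1$ with an individual of relative risk $b$ evaluates the Laplace transform of $T_1$ at $b$. Once group~2 has been learned, \eqref{eq:model} prescribes this transform on an interval, up to a polynomially small error, for almost every single $z$. Analytic continuation extends the prescription to arguments of order $\log n$. These correspond to times of order $1/\log n$, by which only a fraction $O(1/\log n)$ of group~1 has been censored.
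\end{remark}

The condition $\beta_2^*\ne0$ cannot be dropped. Without it, large effects can be masked in $\M_1$.

\begin{example}[No prognostic covariates]\label{ex:null}
Let $\tau=\infty$, let $\beta^*=(\beta_0^*,0,0)\in\mathcal B$ with $\mu(\beta_0^*)=1/2$, and let $Z_1$ have no atoms. Under $P^*\in\M_0$, let the event times be standard exponential and independent of the covariates. Let the censoring times be exponential with rate $\gamma>0$, so that the censoring proportion is $\pi=\gamma/(1+\gamma)$. Then every $\beta\in\mathcal B$ with $\beta_2=0$ and
\[
\frac12\le\mu(\beta_0+\beta_1^\top z)<\frac1{2-\pi}\qquad\text{for all }z\in\mathcal Z_1
\]
is completely masked in $\M_1$. For $25\%$, $50\%$ and $75\%$ censoring, the upper limit equals $4/7$, $2/3$ and $4/5$. It coincides with the Peterson-type bound $1-\E^*(\delta_1e^{-X_1})$, which holds under arbitrary informative censoring in group~1.
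\end{example}

\section{Discussion}\label{sec:disc}

The censoring assumption of Dobler et al.\ (2026) is not an artifact of pseudo-observations. With continuous covariates, no procedure for their model has the robustness of the partial likelihood. A second group with covariate-independent censoring restores shrinking confidence sets at the Cox models of Assumption~\ref{ass:cox}, with no smoothness assumption and in every fixed dimension. The resulting rate, however, is logarithmic. Faster uniformly valid inference needs further assumptions, such as a censoring model, in each group where dependence is a concern.

The results have some limitations. The masking laws vary rapidly with the covariates, so quantitative smoothness assumptions can exclude them. The radius in Theorem~\ref{thm:both} is not optimized. The set \eqref{eq:set} establishes the rate and is not meant as an algorithm. Finally, Theorem~\ref{thm:cox} does not give the rate for discrete covariates in group~2, or for censoring hazards that violate (2.4).

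\appendix
\section*{Appendix}

Below, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on $P^*$, $\mu$, $\mathcal B$, $\alpha$, $\eta$ and $\lim n_1/n$. Primes denote derivatives in time.

Under Assumption~\ref{ass:cox}, the time change $t\mapsto\Lambda_0(t)$ preserves the classes $\M_m$, the coefficients and the distance $d$. In the proof of Theorem~\ref{thm:cox} we therefore take $\lambda_0\equiv1$.

\section{Proofs of the lower bounds}

\subsection{Three lemmas}

In a {\em labeled model}, each individual has an unobserved label $\xi$ in a standard Borel space, whose distribution may depend on the covariates. Event and censoring times are independent given the covariates and the label.

\begin{lemma}\label{lem:label}
Consider a labeled model in which \eqref{eq:model} holds with coefficient $\beta\in\mathcal B$ conditionally on every pair of labels. Suppose that the covariates have no atoms in each group that carries labels. Then, for each $n$, the distribution of its observed data is a total variation limit of mixtures of $P^{(n)}$ with $P\in\M_2$ and $\beta(P)=\beta$. These laws have the same covariate distributions as the labeled model and use only its conditional distributions. They belong to $\M_1$ if group~2 has no labels and covariate-independent censoring.
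\end{lemma}

\begin{proof}
Write the label as a measurable function of the covariate and an independent uniform variable. In each labeled group, split the covariate space into $N$ cells of probability $1/N$. Draw one uniform variable per cell and use it for all individuals in that cell. Each outcome of this draw defines a law of the required kind. With probability at least $1-n^2/N$, no two individuals share a cell. Given such covariates, the mixture and the labeled model have the same distribution.
\end{proof}

The next lemma hides a small change $\Delta$ of the event hazard. We write $\langle\cdot\rangle$ for the average over $\xi=1,\dots,4$.

\begin{lemma}\label{lem:hide}
Let $S$ and $K$ be the survival functions of independent event and censoring times. On a closed interval $J$, possibly $[0,\infty)$, let them be positive with hazard rates $\lambda$ and $\gamma\ge\gamma_->0$. Let $S^1,\dots,S^4$ be survival functions that equal $S$ outside the interior of $J$. On $J$, suppose that $S^\xi=\bar S(1+y_\xi)$, where $\bar S$ has hazard rate $\lambda+\Delta$, $\langle y\rangle=0$, and
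\begin{equation}\label{eq:hide}
k|y_\xi|+|y_\xi'|+|y_\xi''|/k\le M\rho,\qquad
\langle y'^2\rangle\ge\rho^2/M,\qquad
k|\Delta|+|\Delta'|\le\rho^2
\end{equation}
for some $k,M\ge1$. If $0<\rho\le\rho_0(M,\gamma_-)$, there are probabilities $\pi_\xi$ and censoring survival functions $K^\xi$ such that the $\pi$-mixture of the pairs $(S^\xi,K^\xi)$ gives $(X,\delta)$ the same distribution as $(S,K)$. The hazards of $S^\xi$ and $K^\xi$ differ from $\lambda$ and $\gamma$ by at most $C(M)\rho$ on $J$, and are unchanged elsewhere.
\end{lemma}

\begin{proof}
Constants in this proof depend only on $M$. On $J$, put
\[
\kappa=\frac{\Delta}{\langle y'^2\rangle-\Delta\langle yy'\rangle},\qquad q_\xi=\frac{1+\kappa y_\xi'}4 .
\]
For small $\rho$, the denominator of $\kappa$ is at least $\rho^2/(2M)$ and has derivative $O(k\rho^2)$. Thus $k|\kappa|+|\kappa'|\le C$ and $|q_\xi-1/4|+|q_\xi'|\le C\rho$. We have $\sum q_\xi=1$. If $f^\xi$ is the density of $S^\xi$, then
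\begin{equation}\label{eq:balance}
\sum_\xi q_\xi(f^\xi-\lambda S^\xi)=\bar S\big\{\Delta(1+\kappa\langle yy'\rangle)-\kappa\langle y'^2\rangle\big\}=0 .
\end{equation}
Extend $q_\xi$ continuously by constants outside $J$. Set $\pi_\xi=q_\xi(0)$ and
\[
K^\xi=K\cdot\frac{q_\xi}{\pi_\xi}\cdot\frac{S}{\sum_{\zeta}q_\zeta S^\zeta},
\]
where the last factor is $1$ outside $J$. On $J$, the hazard rate of $K^\xi$ is
\[
\gamma-\Delta-q_\xi'/q_\xi+\{\log(1+\kappa\langle yy'\rangle)\}'=\gamma+O(\rho),
\]
so $K^\xi$ is a survival function for small $\rho$. The hazard rate of $S^\xi$ is $\lambda+\Delta-y_\xi'/(1+y_\xi)=\lambda+O(\rho)$.

By construction, $\sum\pi_\xi S^\xi K^\xi=SK$, so $X$ has the right distribution. On $J$, \eqref{eq:balance} gives $\sum\pi_\xi f^\xi K^\xi=\lambda SK$. Outside $J$, we have $dS^\xi=dS$ and $\sum\pi_\xi K^\xi=K$. Hence the subdistribution of the uncensored observations is right as well.
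\end{proof}

For an interval $J\subset[0,\tau)$ of length $h$, define
\[
[\phi,\chi]=\iint_{s,t\in J,\ s>t}\phi(s)\chi(t)\,ds\,dt .
\]
If the two conditional densities are changed on $J$ without changing their integrals over $J$, the left side of \eqref{eq:model} changes by the same amount as $[f_1,f_2]$.

Let $\ell_m$ be the Legendre polynomial of degree $m$ on $J$, with $\|\ell_m\|_\infty=1$ and $\|\ell_m'\|_\infty=m(m+1)/h$. For $m\ge1$, its primitive vanishing at the left endpoint is $h(\ell_{m+1}-\ell_{m-1})/(4m+2)$. Therefore
\begin{equation}\label{eq:leg}
[\ell_l,\ell_m]=0\quad\text{if }|l-m|\ge2,\qquad
[\ell_{m+1},\ell_m]=\frac{h^2}{2(2m+1)(2m+3)} .
\end{equation}
For a function $W(x,w)$, where $x$ is any index, let $\|W\|_\circ$ be the supremum over $x$ of the $C^{10p_2}(\mathcal Z_2)$-norm of $W(x,\cdot)$. The third lemma lets us satisfy \eqref{eq:model} exactly.

\begin{lemma}\label{lem:store}
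If $\|W\|_\circ\le\vartheta^2$ with $\vartheta>0$, there are functions $\phi_x$ and $\chi_w$ on $J$ with
\[
[\phi_x,\chi_w]=W(x,w),\qquad |\phi_x|+h|\phi_x'|+|\chi_w|+h|\chi_w'|\le C(p_2)\,\vartheta/h .
\]
Here $\phi_x$ is a series in $\ell_{11},\ell_{14},\ell_{17},\dots$, and $\chi_w$ is a series in $\ell_{10},\ell_{13},\ell_{16},\dots$.
\end{lemma}

\begin{proof}
Substitute a cosine for each coordinate of $w$ and expand in a Fourier cosine series. Order the terms by their largest frequency. This gives $W(x,w)=\sum_{i\ge1}c_i(x)e_i(w)$ with $|e_i|\le1$. The largest frequency of the $i$-th term is at least $i^{1/p_2}-1$, so integration by parts gives $|c_i|\le C\vartheta^2i^{-10}$. With $m_i=3i+7$, take
\[
\phi_x=\frac1{h\vartheta}\sum_i2(2m_i+1)(2m_i+3)\,i^4c_i(x)\,\ell_{m_i+1},\qquad
\chi_w=\frac\vartheta h\sum_ii^{-4}e_i(w)\,\ell_{m_i}.
\]
Both series have coefficients $O(\vartheta h^{-1}i^{-4})$, which gives the bounds. The identity follows from \eqref{eq:leg}.
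\end{proof}

\subsection{The constructions}

\noindent\textbf{Proof of Theorem~\ref{thm:both}.}
Let $t_0=\min J_0$ and $J=[t_0,t_0+h]$ with $h$ small. The conditional survival functions are bounded away from zero on $J$. Let $\tilde f_j$ be the $L^2(J)$-projection of $f_j$ on the polynomials in $t$ of degree at most two. Then $|f_j-\tilde f_j|+h|f_j'-\tilde f_j'|\le Ch^3$, and the same bound holds for the covariate derivatives up to order $10p_2$. Take $r=h^5$ and $\|\beta-\beta^*\|\le r$. Then $\beta\in\mathcal B$ for small $h$, and
\[
W=\mu_\beta-\mu_{\beta^*}+[f_1,f_2]-[\tilde f_1,\tilde f_2]
\]
satisfies $\|W\|_\circ\le Ch^5$. Lemma~\ref{lem:store} provides $\phi_z$ and $\chi_w$ of size $O(h^{3/2})$, with derivatives $O(h^{1/2})$.

Let $\psi_{1\xi}$ run through $\pm\ell_4,\pm\ell_5$, and let $\psi_{2\xi}$ run through $\pm\ell_7,\pm\ell_8$. On $J$, replace the densities by
\[
f_1^\xi=\tilde f_1+\phi_z+\rho\psi_{1\xi},\qquad f_2^\xi=\tilde f_2+\chi_w+\rho\psi_{2\xi}.
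\]
For small $\rho$ and $h$ they are positive, and their integrals over $J$ are unchanged. By \eqref{eq:leg}, for every pair of labels,
\[
[f_1^\xi,f_2^\zeta]=[\tilde f_1,\tilde f_2]+W=[f_1,f_2]+\mu_\beta-\mu_{\beta^*}.
\]
Thus \eqref{eq:model} holds with coefficient $\beta$ for every pair of labels.

Apply Lemma~\ref{lem:hide} with $k=1/h$, for each group and each covariate value. The average density is $\tilde f_1+\phi_z$ or $\tilde f_2+\chi_w$, so $k|\Delta|+|\Delta'|\le Ch^{1/2}$. Moreover,
\[
y_\xi(t)=-\frac{\rho}{\bar S(t)}\int_{t_0}^t\psi_{j\xi},\qquad
y_\xi'=-\frac{\rho\psi_{j\xi}}{\bar S}+O(\rho h),\qquad y_\xi''=O(\rho/h).
\]
Consecutive Legendre polynomials have no common zero. Hence, for small $h$, the first two conditions in \eqref{eq:hide} hold with an $M$ that depends on neither $\rho$ nor $h$. Choose $\rho\le\rho_0$ so small that the hazards change by a factor within $1\pm\eta$. Then choose $h$ with $Ch^{1/2}\le\rho^2$. The resulting labeled model has exactly the observed distribution of $P^*$, and Lemma~\ref{lem:label} completes the proof. \qed

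\bigskip
\noindent\textbf{Proof of the lower bounds in Theorem~\ref{thm:cox}.}
Part (iii) follows from Theorem~\ref{thm:both}. For (i), compare $P^*$ with the Cox law whose intercept is $\beta_0^*+c/\sqrt n$. The Kullback-Leibler divergence of the samples is $O(c^2)$, even without censoring. For small $c$, their total variation distance is below $(1-2\alpha)/2$, and the argument for \eqref{eq:mask} applies. For (ii), it suffices to prove the statement on masking.

\medskip\noindent
{\em Step 1: an oscillation with a very small Laplace transform.} Hats denote Laplace transforms in this proof. Let
\[
\varphi(t)=\sum_{m\ge0}\frac{(-t)^m}{m!\,(m+2)!}=\frac{\mathrm J_2(2\sqrt t)}t,
\]
where $\mathrm J_2$ is the Bessel function. Since $\mathrm J_2(x)=O(x^{-1/2})$, the function $\varphi$ is bounded and integrable. Termwise integration gives $\hat\varphi(s)=se^{-1/s}-s+1$. Hence
\[
g(t)=\int_0^te^{-(t-u)}\varphi(u)\,du-2e^{-t}
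\]
is continuous, bounded and integrable, with $1+\hat g(s)=se^{-1/s}/(1+s)$. Approximating $g$ in $L^1$ by a step function shows that $\sup_t|\int_0^te^{-i\omega u}g(u)\,du|\le1/2$ for some large $\omega$. Fix this $\omega$, and define $V$ by $V(0)=0$ and
\[
V'(t)=e^{i\omega t}\Big(1+\int_0^te^{-i\omega u}g(u)\,du\Big).
\]
Then $1/2\le|V'|\le3/2$. The functions $V''=i\omega V'+g$ and $V=(V'-1-\int_0^tg)/(i\omega)$ are bounded, and
\begin{equation}\label{eq:Vhat}
\hat V(s)=\frac{e^{-1/s}}{(1+s)(s-i\omega)},\qquad s>0 .
\end{equation}
Let $v_\xi$ run through $\pm\Re V,\pm\Im V$.

\medskip\noindent
{\em Step 2: matching the observed distribution.} Put $A(z)=\exp(-\beta_0-\beta_1^\top z)$ and, for $k\ge1$,
\[
S^\xi(t\mid z)=e^{-A(z)t}\{1+\rho\,v_\xi(kt)/k\}.
\]
For a small fixed $\rho$, these are survival functions. Their densities $f_1^\xi$ are bounded away from zero on $[0,1]$ and have derivatives $O(k)$. The first two conditions in \eqref{eq:hide} hold on $[0,\infty)$ with an absolute constant $M$. Since $\Delta=A(z)-a(z)$, the third holds if $\|\beta-\beta^*\|\le c/k$. Lemma~\ref{lem:hide} now gives a labeled model for group~1 with exactly the observed distribution of $P^*$. Leave group~2 unchanged for the moment. As $\beta_2=\beta_2^*$, the conditional Mann-Whitney effect is
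\[
\theta^\xi(z,w)=\int_0^\infty S^\xi(t\mid z)\,be^{-bt}\,dt
=\mu_\beta(z,w)+\frac{\rho b}{k^2}\,\hat v_\xi\Big(\frac{A+b}k\Big).
\]
By \eqref{eq:Vhat}, $\|\theta^\xi-\mu_\beta\|_\circ\le Ce^{-ck}$. Put $h=n^{-3}$, and let $k$ be a fixed multiple of $\log n$, large enough that this bound is at most $h^3$.

\medskip\noindent
{\em Step 3: making the model exact.} On $J=[0,h]$, let the constants $\tilde f_1^\xi$ and $\tilde f_2$ be the averages of $f_1^\xi$ and $f_2$ over $J$. With the index $x=(z,\xi)$, the function
\[
W=\mu_\beta-\theta^\xi+[f_1^\xi,f_2]-[\tilde f_1^\xi,\tilde f_2]
\]
satisfies $\|W\|_\circ\le Ckh^3$. Using Lemma~\ref{lem:store}, replace the densities on $J$ by $\tilde f_1^\xi+\phi_{z,\xi}$ and $\tilde f_2+\chi_w$. Keep all label and censoring distributions. The densities change by $O(\sqrt{kh})=o(1)$, so they stay positive and the required hazard bounds persist for large $n$. Their integrals over $J$ are unchanged, and \eqref{eq:leg} shows that \eqref{eq:model} now holds exactly, with coefficient $\beta$, for every label.

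An event time falls into $J$ with probability $O(h)$. The distribution of the sample has therefore moved by $O(nh)=O(n^{-2})$ in total variation. Group~2 has no labels and covariate-independent censoring. By Lemma~\ref{lem:label}, $\beta$ is masked in $\M_1$ for large $n$. \qed

\bigskip
\noindent\textbf{Proof of the claim in Example~\ref{ex:null}.}
We use an ordered version of the classical decomposition of a centered distribution into centered two-point distributions. Fix $z$ and put $m=1-\mu(\beta_0+\beta_1^\top z)$. Then $m=(1+\gamma\vartheta)/(2+\gamma)$ for some $\vartheta\in(0,1/2]$, and $\vartheta\le m$. For an observation $o=(X,\delta)$, define
\[
T(o)=X+(1-\delta)\log(1/\vartheta),\qquad Y(o)=e^{-T(o)}-m .
\]
Then $Y>0$ implies $\delta=1$, and $Y\ne0$ almost surely. Direct integration gives
\[
\E^*(Y1\{X\le t\})=m\big(e^{-(1+\gamma)t}-e^{-(2+\gamma)t}\big)\ge0,\qquad \E^*Y=0 .
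\]
Let $H_+$ and $H_-$ be the distributions of $o$ with densities $Y^+/\E^*Y^+$ and $Y^-/\E^*Y^+$ relative to $P^*$. By the display, $X$ is stochastically smaller under $H_+$ than under $H_-$. So the quantile coupling $\Gamma(do_+,do_-)$ has $X_+\le X_-$.

Take the pair $(o_+,o_-)$ as the label, with distribution $\E^*Y^+\cdot(1/Y_++1/|Y_-|)\,\Gamma$, where $Y_\pm=Y(o_\pm)$. Given the label, let $C_1=X_-$. Let $T_1$ equal $T(o_+)$ or $T(o_-)$, with probabilities proportional to $1/Y_+$ and $1/|Y_-|$. The resulting observation is $o_+$ or $o_-$, respectively. Its distribution is thus that under $P^*$, which also shows that the label distribution has total mass one. For every label, $\E e^{-T_1}=m$, so $P(T_1>T_2)=1-m$. Lemma~\ref{lem:label} applies. Finally, $1-\E^*(\delta_1e^{-X_1})=1-1/(2+\gamma)=1/(2-\pi)$. \qed

\section{Proofs of the upper bounds}

The upper bounds follow from a deterministic stability result.

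\begin{proposition}\label{prop:mod}
Let Assumption~\ref{ass:cox} hold, let $\varepsilon>0$ be sufficiently small, and let $d(P,P^*)\le\varepsilon$.
\begin{itemize}
\item[(a)] If $P\in\M_0$ and $\gamma_+<a_-$, then $\|\beta(P)-\beta^*\|\le C\varepsilon$.
\item[(b)] If $P\in\M_1$, then $\|\beta(P)-\beta^*\|\le C/\log(1/\varepsilon)$.
\end{itemize}
\end{proposition}

\noindent\textbf{Proof of the upper bounds in Theorem~\ref{thm:cox}.}
Every law in \eqref{eq:set} satisfies $d(P,P^*)\le\hat\varepsilon:=\varepsilon_n/\alpha+d(\hat P,P^*)$. We have $\E^*\hat\varepsilon\le Cn^{-1/2}$ and hence $P^*(\hat\varepsilon>n^{-1/4})\le Cn^{-1/4}$. As $\mathcal B$ is bounded, Proposition~\ref{prop:mod} gives $\operatorname{diam}(\mathcal C_n)\le C\hat\varepsilon$ in case (i), and $\E^*\operatorname{diam}(\mathcal C_n)\le C/\log n+Cn^{-1/4}$ in case (ii). Case (iii) is trivial. \qed

\subsection{Two lemmas}

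Fix $\bar\gamma>\gamma_+$, with $\bar\gamma<a_-$ in case (a). Put $t_1=\log(1/\varepsilon)/(a_-+\bar\gamma)$, so that $\varepsilon e^{\bar\gamma t_1}=e^{-a_-t_1}$ is a positive power of $\varepsilon$. For a set $B$ as in the definition of $d$, let $S_{jB}(t)=P(T_j>t,\ Z_j\in B)$.

\begin{lemma}\label{lem:km}
If $d(P,P^*)\le\varepsilon$ and $C_j$ is independent of $(T_j,Z_j)$ under $P$, then
\[
|S_{jB}(t)-S_{jB}^*(t)|\le C\varepsilon e^{\bar\gamma\min(t,t_1)}\qquad\text{for all $t$ and $B$.}
\]
\end{lemma}

\begin{proof}
Drop the indices, and let $K$ be the censoring survival function. We may assume that $P^*(Z\in B)>0$. Then $S^*(t)=S^*(0)e^{-\Lambda(t)}$ with $a_-\le\Lambda'\le a_+$. The function
\[
N(t)=P(X\le t,\ \delta=1,\ Z\in B)-\int_0^tP(X>u,\ Z\in B)\,d\Lambda(u)
\]
vanishes for $P=P^*$, so $|N(t)|\le\varepsilon(1+a_+t)$. Where $K(t-)>0$, we have $d(Se^\Lambda)=-e^{\Lambda(t)}dN(t)/K(t-)$, and $e^{\Lambda(t)}/K(t-)$ is increasing. Integration by parts and $|S(0)-S^*(0)|\le\varepsilon$ give
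\[
K|S-S^*|\le3RK^*,\qquad\text{where }R(t)=\varepsilon(1+a_+t)/K^*(t)\le C\varepsilon e^{\bar\gamma t}.
\]
It follows that $S^*K^*\le SK+\varepsilon\le S^*K+4RK^*$. On the set $\{S^*\ge8R\}$, this implies $K\ge K^*/2$ and hence $|S-S^*|\le6R$.

If this set is empty, both $S$ and $S^*$ are at most $9\varepsilon$. Otherwise it is an interval $[0,u]$ with $S^*(u)=8R(u)$, and both functions are at most $14R(u)$ beyond $u$. Thus $|S-S^*|\le14R$ everywhere, which proves the claim for $t\le t_1$. For $t>t_1$, both functions are at most $e^{-a_-t_1}+14R(t_1)\le C\varepsilon e^{\bar\gamma t_1}$.
\end{proof}

Let $\mathbb H=\{\Re s>0\}$ and $\mathbb D_y=\{|s-y|<y\}$. On $\mathbb D_y$,
\begin{equation}\label{eq:disc}
|s|^2/(2y)<\Re s\le|s|<2y .
\end{equation}

\begin{lemma}\label{lem:cont}
For a nondegenerate compact interval $I\subset(0,\infty)$, there are $c>0$ and $y_0\ge1$ with the following property. Let $F$ be analytic, with $|F|\le M$ on its domain and $|F|\le Me^{-k}$ on $I$, where $k>0$.
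\begin{itemize}
\item[(a)] If the domain is $\mathbb H$, then $|F(s)|\le M\exp\{-ck\Re s/(1+|s|^2)\}$.
\item[(b)] If the domain is $\mathbb D_y$ with $y\ge y_0$, then $|F(y)|$ and $|F(y/2)|$ are at most $Me^{-ck/y}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $u$ be the harmonic measure of $I$ in $\mathbb H\setminus I$, extended by $1$ on $I$. The maximum principle for $\log|F|$ gives the two-constants bound $|F|\le Me^{-ku}$. The function $u$ is positive, continuous and superharmonic on $\mathbb H$. By the minimum principle,
\[
u(s)\ge c\min\Big(1,\ \log\Big|\frac{s+1}{s-1}\Big|\Big)\ge\frac{c\Re s}{1+|s|^2},
\]
which proves (a). The map $s\mapsto1/s-1/(2y)$ takes $\mathbb D_y$ onto $\mathbb H$, and the points $y$ and $y/2$ to $1/(2y)$ and $3/(2y)$. For large $y$, the image of $I$ contains a fixed interval. So (b) follows from (a).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:mod}}

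Write $\beta=\beta(P)$. A bounded monotone function of $X_j$, or of a linear form in $Z_j$, is a constant plus an integral of indicators of intervals or half-spaces. We use this without further comment to replace $\E$ by $\E^*$ at a cost of $O(\varepsilon)$.

\bigskip
\noindent\textbf{Proof of (a).}
We have $P(T_1>T_2,\ Z_1\in B_1,\ Z_2\in B_2)=-\int S_{1B_1}\,dS_{2B_2}$. By Lemma~\ref{lem:km} and integration by parts, this differs from its value under $P^*$ by at most
\[
C\varepsilon\big(\E e^{\bar\gamma\min(T_2,t_1)}+1+\E^*e^{\bar\gamma T_1}\big).
\]
Lemma~\ref{lem:km} also gives $P(T_2>t)\le Ce^{-a_-t}$ for $t\le t_1$. As $\bar\gamma<a_-$, the bound is $O(\varepsilon)$. Put $\mathbf Z=(1,Z_1^\top,Z_2^\top)^\top$. Integrating over coordinate half-spaces and using \eqref{eq:model} under both laws, we obtain
\[
\big\|\E^*\big[\mathbf Z\{\mu(\beta^\top\mathbf Z)-\mu(\beta^{*\top}\mathbf Z)\}\big]\big\|\le C\varepsilon .
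\]
The matrix $\E^*\mathbf Z\mathbf Z^\top$ is nonsingular, and the derivative of $\mu$ is bounded away from zero on compact sets. The inner product of the displayed vector with $\beta-\beta^*$ is therefore at least $c\|\beta-\beta^*\|^2$. \qed

\bigskip
\noindent\textbf{Proof of (b).}
Let $F_z$ be the distribution of $T_1$ given $Z_1=z$ under $P$, and let $L_z$ be its Laplace transform. Put $A(z)=\exp(-\beta_0-\beta_1^\top z)$, which is bounded away from $0$ and $\infty$. Statements on $F_z$ and $L_z$ refer to those $z$ for which \eqref{eq:model} holds for $P$-almost all $w$. These $z$ have $P$-probability one, and all bounds are uniform over them.

\medskip\noindent
{\em Step 1: the transforms on an interval.} For every box $B$, \eqref{eq:model} gives
\[
\E\big[1_B(Z_2)\{1-\mu_\beta(z,Z_2)\}\big]=\int S_{2B}(t-)\,dF_z(t).
\]
Since $S_{2B}^*(t)=\E^*[1_B(Z_2)e^{-b(Z_2)t}]$, Lemma~\ref{lem:km} shows that $U(w)=1-\mu_\beta(z,w)-L_z(b(w))$ satisfies $|\E^*1_B(Z_2)U(Z_2)|\le C\varepsilon^c$. The function $U$ is uniformly Lipschitz, because $te^{-bt}\le1/b$. If $|U(w)|=u$ for some $w\in Q$, then $U$ has constant sign and $|U|\ge u/2$ on a box in $Q$ with side length $cu$. By (2.3), $u^{p_2+1}\le C\varepsilon^c$. Hence $|U|\le Ce^{-k}$ on $Q$, where
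\[
k=c_0\log(1/\varepsilon)\qquad\text{for a fixed }c_0\in(0,1].
\]
Write $\beta_2=\sigma\beta_2^*+\beta_2^\perp$ with $\beta_2^\perp$ orthogonal to $\beta_2^*$. The number $\sigma$ is bounded. Moving $w$ within $Q$ in the direction $\beta_2^\perp$ leaves $b(w)$ unchanged. Therefore $\|\beta_2^\perp\|\le Ce^{-k}$, and on the interval $I=b(Q)$,
\begin{equation}\label{eq:interval}
|L_z(s)-G_z(s)|\le Ce^{-k},\qquad\text{where }G_z(s)=\frac{A(z)}{A(z)+s^\sigma}.
\end{equation}

\medskip\noindent
{\em Step 2: a first bound on $\sigma$.} Fix an integer $q$ that bounds $|\sigma|$ over $\mathcal B$. The function $\{L_z(s)(A+s^\sigma)-A\}s^q(1+s)^{-2q}$ is bounded on $\mathbb H$. Lemma~\ref{lem:cont}(a) gives
\begin{equation}\label{eq:crude}
|L_z(s)(A+s^\sigma)-A|\le C\big(|s|+|s|^{-1}\big)^q\exp\Big(-\frac{ck\Re s}{1+|s|^2}\Big).
\end{equation}
At $s=\sqrt k$, this yields $L_z(s)\asymp1/(1+s^\sigma)$. On the other hand,
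\[
\E(\delta_1e^{-sX_1})\le\E L_{Z_1}(s)\le\E e^{-sX_1},
\]
and both outer terms are within $\varepsilon$ of quantities of order $1/s$. So $1+s^\sigma\asymp s$, and $|\sigma-1|\le C/\log k\le1/2$. Consequently,
\begin{equation}\label{eq:power}
y^\sigma\asymp y\quad\text{for }1\le y\le2k,\qquad |A+s^\sigma|\ge c|s|^\sigma\quad\text{on }\mathbb H .
\end{equation}

\medskip\noindent
{\em Step 3: no $F_z$ has excess mass near zero.} We show that
\begin{equation}\label{eq:mass}
L_z(y)\le C/y\qquad\text{for }0<y\le k .
\end{equation}
Let $x\in[y_0,k]$ and $N=\sup_{0<y\le x}yL_z(y)$, which is finite. For $y\in[y_0,x]$ and $s\in\mathbb D_y$, \eqref{eq:disc} gives
\[
|L_z(s)|\le L_z(\Re s/2)\le2N/\Re s\le4Ny/|s|^2 .
\]
By \eqref{eq:power}, the function $s^2\{L_z(s)-G_z(s)\}/y$ is thus bounded by $4N+C$ on $\mathbb D_y$. Lemma~\ref{lem:cont}(b) and \eqref{eq:interval} give $yL_z(y)\le C+(4N+C)e^{-ck/x}$. For $y<y_0$ we have $yL_z(y)\le y_0$. Take $x=c_1k$, with $c_1$ so small that $e^{-c/c_1}\le1/8$. Then $N\le C$. As $L_z$ is decreasing, \eqref{eq:mass} follows.

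\medskip\noindent
{\em Step 4: censoring matters little at early times.} Let $x\in[y_0,k]$, $s\in\mathbb D_x$ and $u=\Re s$. The constants in this step do not depend on $x$. On $\{C_1<T_1\}$ we have $e^{-uT_1}\le e^{-uT_1/2}e^{-uC_1/2}$. Conditional independence, \eqref{eq:mass} and $X_1\le C_1$ give
\[
\E\{(1-\delta_1)e^{-uT_1}\}\le\frac Cu\,\E e^{-uX_1/2}\le\frac Cu\Big(\frac Cu+\varepsilon\Big)\le\frac C{u^2}.
\]
Let $B$ be a half-space or the whole space, and write $1_B=1\{Z_1\in B\}$. Replacing $\E$ by $\E^*$ in $\E(1_B\delta_1e^{-sX_1})$ costs at most $\varepsilon|s|/u\le4\varepsilon k^2/u^2\le C/u^2$, by integration by parts. Under $P^*$, the conditional subdensity of an observed event at time $t$ is $a(z)+O(t)$. Altogether,
\begin{equation}\label{eq:early}
\E\{1_BL_{Z_1}(s)\}=m_B^*/s+O(u^{-2}),\qquad m_B^*=\E^*\{1_Ba(Z_1)\}.
\end{equation}
Put $\zeta=s/x$ and $m_B=x^{1-\sigma}\E^*\{1_BA(Z_1)\}$. By \eqref{eq:power}, $G_z(s)=A(z)s^{-\sigma}+O(|s|^{-2\sigma})$. By \eqref{eq:disc} and \eqref{eq:power}, $x|\zeta|^4(u^{-2}+|s|^{-2\sigma})\le C/x$. Hence, uniformly on $\mathbb D_x$,
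\[
\Phi(s):=x\zeta^4\,\E\big[1_B\{G_{Z_1}(s)-L_{Z_1}(s)\}\big]=m_B\zeta^{4-\sigma}-m_B^*\zeta^3+O(1/x).
\]
Let $\Gamma_B=|m_B-m_B^*|+m_B|\sigma-1|$. The expansion shows that
\[
\sup_{\mathbb D_x}|\Phi|\le C(\Gamma_B+1/x),\qquad \Gamma_B\le C\big(|\Phi(x)|+|\Phi(x/2)|+1/x\big).
\]
On $I$, \eqref{eq:interval} gives $|\Phi|\le Cx^{-3}e^{-k}$. Lemma~\ref{lem:cont}(b) now yields
\[
\Gamma_B\le C/x+C(\Gamma_B+1/x)e^{-ck/x}.
\]
Taking $x=c_2k$ with $c_2$ small, we obtain $\Gamma_B\le C/k$. Apply this to the whole space, to the half-space $\{x^{1-\sigma}A>a\}$ and to its complement. The result is
\begin{equation}\label{eq:almost}
|\sigma-1|\le C/k,\qquad \E^*\big|x^{1-\sigma}A(Z_1)-a(Z_1)\big|\le C/k .
\end{equation}

\medskip\noindent
{\em Step 5: late times determine $\sigma$.} The factor $x^{1-\sigma}$ in \eqref{eq:almost} would cost an extra $\log k$ in the intercept. To remove it, we show that $|\sigma-1|\le k^{-2}$ for small $\varepsilon$.

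Otherwise there is a sequence of laws with $\varepsilon\to0$ for which $\nu=1-\sigma$ satisfies $k^{-2}\le|\nu|\le C/k$. Put $t_k=k^{1/4}$, and choose any $z$ for each law. Expanding $(s/t_k)^{-\nu}$ in $G_z(s/t_k)$ and using \eqref{eq:crude}, we find
\[
\frac{At_k}\nu\Big\{L_z(s/t_k)-\frac A{A+s/t_k}\Big\}=s\log s-s\log t_k+o(1),
\]
locally uniformly on $\mathbb H$. Indeed, the remainder is $O(|\nu|\log^2t_k+t_k^{-1}\log t_k+k^Ce^{-ck/t_k})$. By Cauchy's formula we may differentiate ten times in $s$. The second term in braces then contributes $O(t_k^{-9}/|\nu|)=o(1)$, and so
\[
\frac{At_k}\nu\int(t/t_k)^{10}e^{-st/t_k}\,dF_z(t)\ \longrightarrow\ \frac{8!}{s^9}=\int_0^\infty v^8e^{-sv}\,dv,\qquad s>0 .
\]
In particular, $\nu>0$ eventually. Convergence of the Laplace transforms of positive measures for all $s>0$ implies vague convergence (Feller, 1971, Section~XIII.1, Theorem~2a). The limit $v^8dv$ has no atom at $1$ and gives positive mass to $[1,2]$. Therefore $F_z[t_k,t_k+1]=o(F_z[t_k,\infty))$. This holds uniformly in $z$, since the choice of $z$ was arbitrary. By conditional independence,
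\[
P(t_k\le X_1\le t_k+1,\ \delta_1=1)\le\E\big\{P(C_1\ge t_k\mid Z_1)\,F_{Z_1}[t_k,t_k+1]\big\}=o\big(P(X_1\ge t_k)\big).
\]
Under $P^*$, the event on the left has probability at least $cP^*(X_1\ge t_k)$, and $P^*(X_1\ge t_k)\ge e^{-Ct_k}$. This contradicts $d(P,P^*)\le\varepsilon\le e^{-k}$.

\medskip\noindent
{\em Conclusion.} Steps 1 and 5 give $\|\beta_2-\beta_2^*\|\le Ck^{-2}$. Step 5 and \eqref{eq:almost} give $\E^*|A(Z_1)-a(Z_1)|\le C/k$, and thus
\[
\E^*\big|\beta_0-\beta_0^*+(\beta_1-\beta_1^*)^\top Z_1\big|\le C/k .
\]
By (2.3), the left side is a norm of $(\beta_0-\beta_0^*,\beta_1-\beta_1^*)$. Hence $\|\beta-\beta^*\|\le C/\log(1/\varepsilon)$. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Andersen, P.~K. and Gill, R.~D. (1982). Cox's regression model for counting processes: a large sample study. {\em Ann. Statist.} 10, 1100--1120.
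\item Binder, N., Gerds, T.~A. and Andersen, P.~K. (2014). Pseudo-observations for competing risks with covariate dependent censoring. {\em Lifetime Data Anal.} 20, 303--315.
\item Cand\`es, E., Lei, L. and Ren, Z. (2023). Conformalized survival analysis. {\em J. R. Stat. Soc. B} 85, 24--45.
\item Dobler, D., Schenk, A. and Schmid, M. (2026). Estimating conditional Mann-Whitney effects using pseudo-observation-based regression. arXiv:2601.15880.
\item Donoho, D.~L. (1988). One-sided inference about functionals of a density. {\em Ann. Statist.} 16, 1390--1420.
\item Feller, W. (1971). {\em An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.
\item Heckman, J.~J. and Honor\'e, B.~E. (1989). The identifiability of the competing risks model. {\em Biometrika} 76, 325--330.
\item Huang, Z., Shao, L., Guo, Y., Lu, Y., Tu, X.~M., Feng, C. and Lin, T. (2026). Win-ratio regression for prioritized composite outcomes in observational studies: doubly robust and efficient estimation with future-score correction. arXiv:2608.10728.
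\item Komiyama, Y. and Matsuda, Y. (2026). Partial identification of the concordance index under dependent right censoring. arXiv:2612.19909.
\item Korevaar, J. (2004). {\em Tauberian Theory: A Century of Developments}. Springer.
\item Overgaard, M., Parner, E.~T. and Pedersen, J. (2019). Pseudo-observations under covariate-dependent censoring. {\em J. Statist. Plann. Inference} 202, 112--122.
\item Peterson, A.~V. (1976). Bounds for a joint distribution function with fixed sub-distribution functions: application to competing risks. {\em Proc. Natl. Acad. Sci. USA} 73, 11--13.
\item Robins, J.~M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. {\em Stat. Med.} 16, 285--319.
\item van der Vaart, A.~W. and Wellner, J.~A. (1996). {\em Weak Convergence and Empirical Processes}. Springer.
\end{list}

\end{document}
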